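\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\Rcr}{R_{\rm cr}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\nul}{nul}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{exmpl}{Example}
\newtheorem{construction}{Construction}

\begin{document}

\title{Bidistance Distributions of Cosets and the Error Exponent of Binary Linear Codes above the Critical Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
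Translating a binary linear code preserves its Hamming distances, but it can change its asymmetric Hamming bidistance (AHB) distribution and its error probability on an asymmetric channel. We ask how much can be gained by choosing the translate. Consider a binary-input discrete memoryless channel that is neither noiseless nor useless, and a rate $R$ strictly between the critical rate for uniform inputs and the symmetric capacity. We prove that the least average error probability of a coset of a linear code of length $n$ and rate at least $R$ is $\exp(-nE_r(R)+O(\sqrt n))$, where $E_r$ is Gallager's exponent for independent uniform inputs. This determines the reliability function of binary linear codes in that range and shows that optimizing the coset does not improve it. The proof rests on a lower bound for the off-diagonal part of the AHB distribution that is uniform over the cosets of a code. On the binary asymmetric channel with $0<p<q<1/2$, nonlinear codes of constant weight $\lfloor n/2\rfloor$ have a strictly larger exponent, so the result does not follow from the sphere-packing bound. We also show that on this channel translation changes the AHB union bound of a projective code by at most a constant factor, and that the analogue of the main theorem over $\F_4$ is false.
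\end{abstract}

\begin{IEEEkeywords}
Binary asymmetric channel, asymmetric Hamming bidistance, coset, linear code, reliability function.
\end{IEEEkeywords}

\section{Introduction}\label{sec:1}

\IEEEPARstart{T}{he} \emph{binary asymmetric channel} (BAC) turns a $0$ into a $1$ with probability $p$ and a $1$ into a $0$ with probability $q$. It is the simplest channel on which the Hamming distance between two words does not determine how easily they are confused. As usual, we take $0<p\le q<1/2$.

Wang, Fan, Tang and Zhou \cite{WFTZ} recently introduced the \emph{asymmetric Hamming bidistance} (AHB) $(d_{10},d_{01})$ of two words, which counts the two kinds of disagreement separately. They expressed the union bound for maximum likelihood decoding through the AHB distribution. They also computed this distribution for several few-weight projective codes and for codes built from symmetric designs.

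Unlike the Hamming distance, the AHB is not invariant under translation. The linear code $\{00,11\}$ has bidistances $(2,0)$ and $(0,2)$, whereas its coset $\{01,10\}$ has only $(1,1)$. In general $d_{10}-d_{01}$ is the difference of the two weights. Thus the incidence vectors of a symmetric design have all their bidistances on the diagonal $d_{10}=d_{01}$, while the few-weight codes tabulated in \cite{WFTZ} have many off it. Since a translation is free to implement, two questions arise. How closely can the choice of a coset confine the AHB distribution of a linear code to the diagonal? Can this choice improve the error exponent that linear codes attain?

Linear codes on asymmetric channels go back to Gabidulin \cite{Gab} and to Ahlswede and Gemma \cite{AG}. Under the average error criterion, the largest reliable rate of binary linear codes and their cosets is the symmetric capacity $I(W)$, the mutual information for a uniform input. The standard device is to choose the coset at random, which makes the channel symmetric (see \cite{PKCR} for a recent use). A random coset of a random linear code attains Gallager's exponent $E_r(R)$ for independent uniform inputs \cite[Sec.~6.2]{Gal}, and the tightness of the random coding bound for the average linear code is studied in \cite{DZF}. Wang, Kulkarni and Poor \cite{WKP} compared low-density parity-check ensembles with their coset ensembles under belief propagation.

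Such ensemble results do not limit the best coset of the best code. The classical limit is the sphere-packing bound \cite{SGB,Har} for words of weight about $n/2$. On the BAC with $p<q$ its exponent is strictly larger than $E_r(R)$, even above the critical rate (see Proposition~\ref{prop:gap}). A random linear code loses this difference through its rare unbalanced words, and these are the words that a well-chosen coset might avoid. To our knowledge, the gap has not been closed before.

In this paper we close it. Our results are as follows.
\begin{enumerate}
\item Let $W$ be a binary-input discrete memoryless channel that is neither noiseless nor useless, and let $\Rcr$ be its critical rate for uniform inputs. For fixed $R>\Rcr$ and large $n$, every coset of every linear code of length $n$ and rate at least $R$ has error probability at least $\exp(-nE_r(R)-O(\sqrt n))$ (Theorem~\ref{thm:main}). Hence $E_r$ is the reliability function of linear codes, and of their cosets, on $(\Rcr,I(W))$.
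\item For codes with no zero coordinate and boundedly repeated coordinates, we bound the off-diagonal part of the AHB distribution of every coset from below, in a band of linear width around the diagonal (Theorem~\ref{thm:tails}). The bound has the same exponent as for the whole space when a random set of coordinates satisfies $o(n)$ independent linear relations on average.
\item On the BAC, the AHB union bound of any coset of a projective code is determined by the weight distribution of the code, up to a factor depending only on $p$ and $q$ (Theorem~\ref{thm:union}).
\end{enumerate}
The first result is not true code by code: one coset of a code can be reliable while almost all others fail (Example~\ref{ex:coset}). It also depends on the alphabet, since its analogue over $\F_4$ is false (Example~\ref{ex:F4}).

The proof compares a gain with a loss. By the second result, a coset can lack unbalanced words only if its coordinates satisfy many linear relations. These relations make the channel outputs dependent, which wastes information. We show that for binary inputs the loss always covers the gain.

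Several ingredients come from earlier work. We use Haroutunian's change of channel \cite{Har}, the telescoping comparison of two channels that goes back to K\"orner and Marton \cite{KM}, and the sharp Fano inequality of Liu, van Handel and Verd\'u \cite{LHV}. The output divergence appears as a penalty in converse bounds in \cite{PV}. The rank of a random set of coordinates was used by Samorodnitsky \cite{Sam} to bound weight distributions from above, whereas we need a bound from below. Under hypotheses on the dual code, Tiet\"av\"ainen \cite{Tie} found an unbalanced word in every coset, and Bazzi \cite{Baz} showed that most cosets have nearly binomial weights. We need a count that holds for every coset, even when the dual distance is two.

Section~\ref{sec:2} fixes notation and recalls two known bounds. Section~\ref{sec:3} studies the AHB distributions of cosets. Section~\ref{sec:4} proves the main theorem. Section~\ref{sec:5} compares it with constant-weight and quaternary codes, and Section~\ref{sec:6} concludes.

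\section{Preliminaries}\label{sec:2}

Logarithms are natural, rates are in nats, and $[n]=\{1,\dots,n\}$. For $\theta\in[-1,1]$, let $\pi_\theta$ be the distribution on $\F_2$ with $\pi_\theta(0)=(1+\theta)/2$, and put
\[
f(\theta)=D(\pi_\theta\|\pi_0)=\tfrac{1+\theta}{2}\ln(1+\theta)+\tfrac{1-\theta}{2}\ln(1-\theta).
\]

\subsection{Cosets and Bidistances}

For $\bx,\bx'\in\F_2^n$, let $d_{ab}(\bx,\bx')$ be the number of indices $i$ with $(x_i,x_i')=(a,b)$. Following \cite{WFTZ}, the AHB of $(\bx,\bx')$ is $(d_{10},d_{01})$, and $A(d_{10},d_{01})$ is the number of ordered pairs of codewords with that AHB. Write $s_i(\bx)=(-1)^{x_i}$ and $s(\bx)=\sum_i s_i(\bx)=n-2\wt(\bx)$. Then
\begin{equation}\label{eq:diff}
d_{10}-d_{01}=\tfrac12\big(s(\bx')-s(\bx)\big)=-\sum_{i:\,x_i\ne x'_i}s_i(\bx).
\end{equation}

Throughout, $C$ is a binary $[n,k]$ linear code of size $M=2^k$ with weight distribution $(A_d)$, and $\cX=C+\bt$ is a coset of $C$. The vectors $g_1,\dots,g_n\in\F_2^k$ are the columns of a generator matrix of $C$. Columns are always counted with multiplicity.

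\begin{definition}
The code $C$ is \emph{$K$-reduced} if no column is zero and no vector occurs more than $K$ times as a column. The $1$-reduced codes are the \emph{projective} codes.
\end{definition}

\begin{definition}
The \emph{nullity} of $S\subseteq[n]$ is $\nul(S)=|S|-\dim\langle g_i:i\in S\rangle$. A \emph{random set of density $\lambda$} contains each index independently with probability $\lambda$. We write $N(\lambda)$ for its expected nullity and put
\begin{equation}\label{eq:sigma}
\sigma(\lambda)=\min\Big\{1,\frac{4N(\lambda)}{\lambda^2n}\Big\}.
\end{equation}
\end{definition}

Adding an index to $S$ raises $\nul(S)$ by $0$ or $1$. Hence $N$ is a nondecreasing polynomial on $[0,1]$. It does not depend on $\bt$.

\subsection{Maximum Likelihood Decoding and Gallager's Exponent}

Let $W$ be a memoryless channel from $\F_2$ to a finite alphabet $\mathcal Y$, every letter of which can occur. We always assume that
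\[
Z=\sum_y\sqrt{W(y|0)W(y|1)}
\]
satisfies $0<Z<1$, that is, $W$ is neither noiseless nor useless.

The decoding region $\mathcal D_\bx$ consists of the outputs for which $\bx$ is the unique most likely word of $\cX$. The average error probability is
\[
P_e(\cX)=1-\frac1M\sum_{\bx\in\cX}W^n(\mathcal D_\bx|\bx).
\]
Thus ties count as errors, as in \cite{WFTZ}. Breaking ties lowers $P_e$ by a factor of at most $2$, so our asymptotic bounds do not depend on this convention.

For $0\le\rho\le1$ define
\[
E_0(\rho)=-\ln\sum_y\Big(\tfrac12W(y|0)^{\frac1{1+\rho}}+\tfrac12W(y|1)^{\frac1{1+\rho}}\Big)^{1+\rho},
\qquad
E_r(R)=\max_{0\le\rho\le1}\{E_0(\rho)-\rho R\}.
\]
The function $E_0$ is increasing and concave, with $E_0(0)=0$ and $E_0'(0)=I(W)$ \cite[Sec.~5.6]{Gal}. The \emph{critical rate} is $\Rcr=E_0'(1)>0$.

\subsection{Two Known Bounds}

The first is the random coding bound. We include the short argument showing that it needs no translation.

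\begin{lemma}\label{lem:ach}
For $0<R<I(W)$ and all large $n$, there is a linear code $C$ of length $n$ and rate at least $R$ with $P_e(C)\le4e^{-nE_r(R)}$.
\end{lemma}
\begin{proof}
Take a uniformly random generator matrix with $k=\lceil nR/\ln2\rceil$ rows. The words of the nonzero messages are uniform and pairwise independent. By Gallager's argument \cite[Sec.~6.2]{Gal}, confusions among them contribute at most $M^\rho e^{-nE_0(\rho)}$ to the expected error probability, for each $\rho\in[0,1]$. By the Bhattacharyya bound, confusions from and to the zero word contribute at most $((1+Z)/2)^n=e^{-nE_0(1)}$ each. Since $M\le2e^{nR}$ and $E_0(1)\ge E_r(R)$, some matrix attains the stated bound. For large $n$ it has rank $k$, because otherwise every message is tied with another.
\end{proof}

The second is the special case $\alpha\le2$, $\epsilon=1/2$ of \cite[Theorem 3.2]{LHV}.

\begin{lemma}[\cite{LHV}]\label{lem:fano}
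Let $V$ be a binary-input discrete memoryless channel. Suppose that the words $\bx$ of a nonempty set $\cB'\subseteq\F_2^n$ have disjoint regions $\mathcal D_\bx$ with $V^n(\mathcal D_\bx|\bx)\ge1/2$. If $\bX$ is uniform on $\cB'$ and $\bY$ is the output of $V^n$, then
\[
\ln|\cB'|\le I(\bX;\bY)+2\sqrt{n\ln2}+\ln2 .
\]
\end{lemma}

\section{Bidistance Distributions of Cosets}\label{sec:3}

We first consider the bulk of the AHB distribution, which governs the union bound. We then turn to its tails, which are needed in Section~\ref{sec:4}.

\subsection{The AHB Union Bound under Translation}

The bound of \cite[Theorem 1]{WFTZ} on $P_e(\cX)$ equals
\[
B_{\rm AHB}(\cX)=\frac1M\sum_{\bx\ne\bx'\in\cX}P_2(\bx\to\bx').
\]
Here $P_2(\bx\to\bx')$ is the probability that $\bx'$ is at least as likely as the transmitted word $\bx$. It depends only on the AHB of the pair.

\begin{theorem}\label{thm:union}
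For the BAC with $0<p\le q<1/2$ there are $c_1,c_2>0$, depending only on $p$ and $q$, such that every coset $\cX$ of a projective code $C$ satisfies
\[
c_1\sum_{d\ge1}\frac{A_dZ^d}{\sqrt d}\le B_{\rm AHB}(\cX)\le c_2\sum_{d\ge1}\frac{A_dZ^d}{\sqrt d}.
\]
\end{theorem}
\begin{proof}
Let $\bx,\bx'$ be at Hamming distance $d$. The sum $P_2(\bx\to\bx')+P_2(\bx'\to\bx)$ lies between $\omega$ and $2\omega$, where
\[
\omega=\sum_\by\min\{W^n(\by|\bx),W^n(\by|\bx')\}=Z^d\,\E e^{-|L|/2},
\qquad
L=\sum_{i:\,x_i\ne x'_i}s_i(\bx)\ln\frac{W(Y_i|0)}{W(Y_i|1)},
\]
and the $Y_i$ are independent with law $\sqrt{W(y|0)W(y|1)}/Z$. By \eqref{eq:diff}, $\E L$ is a fixed multiple of $d_{10}-d_{01}$.

Up to a shift and a fixed scale, $L$ is a sum of $d$ independent Bernoulli variables of the same fixed positive variance. By the local limit theorem for such sums (see \cite{Pit}), its point probabilities differ from their Gaussian approximations by $O(1/d)$, uniformly. All of them are therefore $O(d^{-1/2})$, and summing over the lattice gives $\omega=O(Z^d/\sqrt d)$. If $|d_{10}-d_{01}|\le2\sqrt d$, the lattice point nearest to $0$ is within $O(\sqrt d)$ of $\E L$, and so $\omega=\Omega(Z^d/\sqrt d)$. For bounded $d$ this holds because $L$ is bounded.

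Fix $\mathbf c\in C$ of weight $d$, let $\bx$ be uniform on $\cX$, and put $\bx'=\bx+\mathbf c$. Since $C$ is projective, the signs $s_i(\bx)$ are uniform and pairwise independent. By \eqref{eq:diff}, $\E(d_{10}-d_{01})^2=d$, so $|d_{10}-d_{01}|\le2\sqrt d$ with probability at least $3/4$. Summing over $\mathbf c\ne\mathbf0$ proves both inequalities.
\end{proof}

The error probability itself is far more sensitive to the coset.

\begin{exmpl}\label{ex:coset}
Let $0<p<q<1/2$. Write $W(y|a)=Q(y)(1+(-1)^am(y))$, where $Q$ is the output law for a uniform input. Under $Q$, the variable $m$ has mean zero and $-m(1)>m(0)>0$. Hence $\E m^h<0$ for odd $h\ge3$.

Let $I_+$ and $I_-$ be the mutual informations of $W^3$ for inputs uniform on the even-weight and the odd-weight words. The two output densities with respect to $Q^3$ are $1\pm w$, where $w=m(y_1)m(y_2)m(y_3)$. Therefore $I_\pm=3I(W)-\E[(1\pm w)\ln(1\pm w)]$, and
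\[
I_--I_+=-2\sum_{h\ge3,\ h\text{ odd}}\frac{(\E m^h)^3}{h(h-1)}>0 .
\]

Choose $R$ with $(I_++I_-)/2<3R<I_-$. Let $C$ be spanned by $\lceil nR/\ln 2\rceil$ random words from the direct sum of $n/3$ even-weight codes of length $3$. With probability tending to one, $C$ is projective. The argument of Lemma~\ref{lem:ach}, applied to the channel whose inputs are the four odd-weight words, gives $P_e(C+\mathbf1)\to0$ in probability.

Now let $\bt$ be uniform on $\F_2^n$, and let $Q_\bt$ be the product of the block output laws that match the block parities of $\bt$. Disjointness of the decoding regions gives
\[
1-P_e(C+\bt)\le\Pr\Big[\ln\frac{W^n(\bY|\bX)}{Q_\bt(\bY)}>\ln M-\sqrt n\Big]+e^{-\sqrt n}.
\]
After averaging over $\bt$, the log-likelihood ratio is a sum of $n/3$ independent, identically distributed terms of mean $(I_++I_-)/2$. So the average of $P_e(C+\bt)$ tends to $1$.
\end{exmpl}

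\subsection{Bidistances Far from the Diagonal}

The direct sum of $n/2$ copies of $\{00,11\}$ has a coset of constant weight. For this code $N(\lambda)=n\lambda^2/2$ and $\sigma(\lambda)=1$. We show that, in general, $\sigma(\lambda)$ limits how far a coset can suppress unbalanced words. In this subsection $C$ is $K$-reduced and
\begin{equation}\label{eq:param}
0<\lambda\le1/3,\qquad K\lambda^2\ge32 .
\end{equation}

We produce unbalanced words by setting some coordinates to zero, in such a way that the remaining coordinates stay balanced. For a subspace $U\subseteq\F_2^k$, call an index $i$ \emph{free modulo $U$} if $g_i\notin U$ and $g_a\notin g_i+U$ for all $a\ne i$. Enlarging $U$ can only shrink the set of free indices.

\begin{construction}\label{con}
Start with $U_0=\{0\}$. Given $U_l$, let $F_l$ be the set of indices that are free modulo $U_l$, and stop if it is empty. Otherwise:
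\begin{enumerate}
\item[\rm1)] choose $i_{l+1}$ uniformly from $F_l$ and adjoin $g_{i_{l+1}}$ to $U_l$;
\item[\rm2)] while some nonzero class modulo the current subspace contains more than $K$ columns, adjoin the first column lying in such a class.
\end{enumerate}
Call the resulting subspace $U_{l+1}$.
\end{construction}

Every nonzero class modulo $U_l$ contains at most $K$ columns. Put $T_l=\{i_1,\dots,i_l\}$. Call an index \emph{lost} at step $l$ if it lies in neither $T_l$ nor $F_l$, and let $b_l=n-l-|F_l|$ be the number of lost indices. Each adjunction in 2) moves more than $K$ unchosen columns into the subspace, and these are lost from then on. Therefore
\begin{equation}\label{eq:dim}
\dim U_l\le l+b_l/K .
\end{equation}

\begin{lemma}\label{lem:classes}
Suppose that Construction~\ref{con} has made $j$ steps, and put $T=T_j$. The set $\cX_T=\{\bx\in\cX:x_i=0\text{ for all }i\in T\}$ has $2^{-j}M$ elements. If $\bX$ is uniform on $\cX_T$, then for every $G\subseteq[n]$ the sum $\xi(G)=\sum_{a\in G\setminus T}s_a(\bX)$ satisfies $\E\,\xi(G)^2\le2Kn$.
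\end{lemma}
\begin{proof}
The chosen columns are independent because $g_{i_{l+1}}\notin U_l$. This gives the size of $\cX_T$. Let $H$ be their span. We have $\E[s_a(\bX)s_b(\bX)]=0$ unless $g_b\in g_a+H$. It thus suffices to show that $g_a+H$ contains at most $2K$ columns for each $a\notin T$.

First, $g_a\notin H$. Otherwise $g_a$ is a nonempty sum of chosen columns. If $g_{i_h}$ is the last of them, then $g_a\in g_{i_h}+U_{h-1}$, although $i_h$ is free modulo $U_{h-1}$.

If $g_a\notin U_j$, then $g_a+H$ lies in a nonzero class modulo $U_j$ and contains at most $K$ columns. Otherwise $g_a\in U_l\setminus U_{l-1}$ for some $1\le l\le j$. Let $g_b\in g_a+H$. Then $b\notin T$, since $g_a\notin H$. Write $g_a+g_b$ as a sum of chosen columns. If the last of them were $g_{i_h}$ with $h>l$, then $g_b\in g_{i_h}+U_{h-1}$, which again contradicts freeness. Hence $g_b$ lies in $g_a+U_{l-1}$ or in $g_a+g_{i_l}+U_{l-1}$. The first class is nonzero by the choice of $l$. The second is nonzero because $i_l$ is free modulo $U_{l-1}$. Each contains at most $K$ columns.
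\end{proof}

\begin{lemma}\label{lem:success}
Let $0\le\theta\le\lambda/5$, and put
\begin{equation}\label{eq:n1}
n_1=\max\Big\{0,\;n-\frac{4(N(\lambda)+2\sqrt n)}{\lambda^2}\Big\},\qquad j=\lfloor\theta n_1\rfloor .
\end{equation}
Suppose that $j\ge1$. With probability at least $1/13$, Construction~\ref{con} makes at least $j$ steps and $|F_l|\ge n_1-l$ for $0\le l<j$.
\end{lemma}
\begin{proof}
Let $S'$ be a random set of density $\mu=3\lambda/4$, independent of the construction. We claim that for every outcome of the first $l$ steps,
\begin{equation}\label{eq:lost}
\E_{S'}\nul(T_l\cup S')\ge b_l\lambda^2/4 .
\end{equation}
Let $S''$ be the set of lost indices in $S'$, and let $\kappa$ be the number of nonzero classes modulo $U_l$ that its columns meet. By \eqref{eq:dim},
\[
\nul(T_l\cup S')\ge\nul(T_l\cup S'')\ge l+|S''|-\dim U_l-\kappa\ge|S''|-\kappa-b_l/K .
\]
A lost index whose column lies in $U_l$ contributes $\mu\ge\mu^2/2$ to $\E(|S''|-\kappa)$. The other lost indices form classes of sizes $h\ge2$. Such a class contributes
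\[
h\mu-1+(1-\mu)^h=\mu\sum_{u=0}^{h-1}\big(1-(1-\mu)^u\big)\ge(h-1)\mu^2\ge h\mu^2/2 .
\]
By \eqref{eq:param}, $\mu^2/2-1/K\ge\lambda^2/4$, and \eqref{eq:lost} follows.

We realize the construction as follows. Give the indices independent exponential times of mean $1$, scan them in order of time, and choose an index if it is free when scanned. An index that is not free never becomes free again, so after step $l$ all of $F_l$ is unscanned. By lack of memory, $i_{l+1}$ is uniform on $F_l$, and the waiting time for it has mean $1/|F_l|$.

Let $S$ be the set of indices with time at most $\lambda/4$, and put $\Phi=\E_{S'}\nul(S\cup S')$. The set $S\cup S'$ is a random set of density at most $\lambda$, so $\E\Phi\le N(\lambda)$. Adding or removing one element of $S$ changes $\Phi$ by at most $1$, so the Efron--Stein inequality gives $\operatorname{Var}\Phi\le n/4$. Hence $\Phi>N(\lambda)+2\sqrt n$ with probability at most $1/16$.

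Let $l^*$ be the first $l$ with $l=j$ or $|F_l|<n_1-l$. Since $\theta\le1/15$, the time taken by the first $l^*$ steps has mean at most
\[
\frac{j}{n_1-j}\le\frac{\theta}{1-\theta}\le\frac{3\lambda}{14}.
\]
By Markov's inequality it exceeds $\lambda/4$ with probability at most $6/7$. So with probability at least $1/7-1/16>1/13$ we have both $T_{l^*}\subseteq S$ and $\Phi\le N(\lambda)+2\sqrt n$. Then \eqref{eq:lost} gives $b_{l^*}\le4\Phi/\lambda^2\le n-n_1$. This says that $|F_{l^*}|\ge n_1-l^*$, which forces $l^*=j$.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm:tails}
For every $K$ there is a constant $c$ with the following property. Let $C$ be $K$-reduced, let $\lambda$ satisfy \eqref{eq:param}, let $|\theta|\le\lambda/5$, and put $\sigma=\sigma(\lambda)$. Then every coset $\cX$ of $C$ has a subset $\cB$ such that
\begin{equation}\label{eq:B}
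|\cB|\ge M\exp\big(-(1-\sigma)nf(\theta)-c\sqrt n\big),\qquad
|s(\bx)-(1-\sigma)\theta n|\le c\sqrt n\quad\text{for all }\bx\in\cB .
\end{equation}
Consequently, the AHB distribution of $\cX$ satisfies
\begin{equation}\label{eq:AHBtail}
\sum_{|d_{10}-d_{01}-(1-\sigma)\theta n|\le c\sqrt n}A(d_{10},d_{01})\ \ge\ M^2\exp\big(-2(1-\sigma)nf(\theta)-2c\sqrt n\big).
\end{equation}
\end{theorem}
\begin{proof}
Inequality \eqref{eq:AHBtail} follows from \eqref{eq:diff} by applying \eqref{eq:B} to $-\theta$ and to $\theta$. To prove \eqref{eq:B} we may assume $\theta\ge0$, after replacing $\bt$ by $\bt+\mathbf1$ if necessary. Take $n_1$ and $j$ from \eqref{eq:n1}. Then $0\le(1-\sigma)n-n_1\le8\sqrt n/\lambda^2\le K\sqrt n$, so the set
\[
\cB=\{\bx\in\cX:|s(\bx)-j|\le4\sqrt{2Kn}\}
\]
has the second property in \eqref{eq:B}. If $j=0$, then $|\cB|\ge M/2$ by Chebyshev's inequality. Assume that $j\ge1$.

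Call a sequence $T=(i_1,\dots,i_j)$ \emph{successful} if it satisfies the conclusion of Lemma~\ref{lem:success}. The sequence determines $F_0,\dots,F_{j-1}$, and it occurs with probability $P(T)=\prod_{l<j}|F_l|^{-1}$. Given a successful $T$, draw $\bx$ uniformly from $\cX_T$. Call the pair $(T,\bx)$ \emph{good} if
\[
|\xi([n])|+\frac1j\sum_{l<j}|\xi(F_l)|\le4\sqrt{2Kn}.
\]
By Lemma~\ref{lem:classes} and Markov's inequality, this has conditional probability at least $1/2$. Hence
\begin{equation}\label{eq:good}
\sum_{(T,\bx)\text{ good}}\frac{2^jP(T)}{M}\ge\frac1{26}.
\end{equation}
In a good pair $\bx\in\cB$, because $s(\bx)=j+\xi([n])$.

For $\bx\in\cX_T$ put $P_\bx(T)=\prod_{l<j}|\{a\in F_l:x_a=0\}|^{-1}$. This is the probability of $T$ when the construction chooses only among the free indices at which $\bx$ vanishes. Thus $\sum_TP_\bx(T)\le1$ for each $\bx$. We have $F_l\cap T=\{i_{l+1},\dots,i_j\}$, and a successful $T$ has $|F_l|\ge n_1-l\ge j$. So every good pair satisfies
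\[
\frac{2^jP(T)}{P_\bx(T)}=\prod_{l<j}\Big(1+\frac{j-l+\xi(F_l)}{|F_l|}\Big)\le e^{4\sqrt{2Kn}}\prod_{l<j}\Big(1+\frac{j-l}{n_1-l}\Big).
\]
The factors of the last product decrease with $l$ and are at most $2$. Its logarithm is therefore at most
\[
\ln2+\int_0^j\ln\frac{n_1+j-2l}{n_1-l}\,dl=\ln2+n_1f(j/n_1)\le\ln2+(1-\sigma)nf(\theta).
\]
Substituting into \eqref{eq:good} and summing over $T$ first, we obtain
\[
\frac1{26}\le\frac{2|\cB|}{M}\exp\big((1-\sigma)nf(\theta)+4\sqrt{2Kn}\big),
\]
which is the first property in \eqref{eq:B}.
\end{proof}

For $C=\F_2^n$ we have $\sigma=0$, and both estimates are exact up to factors $e^{O(\sqrt n)}$. In general, the theorem gives the count that one would obtain if $\sigma n$ coordinates were perfectly balanced and the others were unconstrained.

\section{The Error Exponent of Linear Codes and Their Cosets}\label{sec:4}

We first define a family of test channels and show that nullity wastes information on each of them. We then compare this loss with the gain allowed by Theorem~\ref{thm:tails}.

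\subsection{The Test Channels}

Fix $\rho\in[0,1]$ and put $r=1+\rho$. Define
\[
Q(y)=e^{E_0(\rho)}\Big(\frac{W(y|0)^{1/r}+W(y|1)^{1/r}}2\Big)^{r},\qquad
m(y)=\frac{W(y|0)^{1/r}-W(y|1)^{1/r}}{W(y|0)^{1/r}+W(y|1)^{1/r}},
\]
and let $\theta=\E_Q\,m$ and $v=\E_Q\,m^2$. Then $Q$ is a probability distribution, $|m|\le1$ and $0<v\le1$. With $s=(-1)^a$ we have
\begin{equation}\label{eq:W}
W(y|a)=e^{-E_0(\rho)}Q(y)\big(1+s\,m(y)\big)^r .
\end{equation}
The \emph{test channel} is
\[
V(y|a)=Q(y)\,\frac{1+s\,m(y)}{1+s\theta}.
\]
It has the same support as $W$, and its output law under $\pi_\theta$ is $Q$. All these objects are continuous in $\rho$. On the support of $W$, \eqref{eq:W} gives
\begin{equation}\label{eq:identity}
\ln\frac{V(y|a)}{W(y|a)}+\rho\ln\frac{V(y|a)}{Q(y)}=E_0(\rho)-r\ln(1+s\theta).
\end{equation}
Differentiating the definition of $E_0$ gives
\begin{equation}\label{eq:deriv}
E_0'(\rho)=\E_Q\,f(m).
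\end{equation}

The next lemma says that the input bias $\theta$ is always small compared with $v$.

\begin{lemma}\label{lem:bias}
For every $\rho\in[0,1]$,
\[
|\theta|\le\frac v{15}\qquad\text{and}\qquad\frac r2\ln\frac1{1-\theta^2}\le\frac{\rho v^2}{80}.
\]
Moreover, $\theta=0$ at $\rho=1$.
\end{lemma}
\begin{proof}
For $|z|\le1$ the binomial series gives
\[
\frac{(1+z)^r-(1-z)^r}2=rz-\sum_{h\ge3,\ h\text{ odd}}a_hz^h,\qquad a_h=-\binom rh .
\]
Since $1\le r\le2$, all $a_h$ are nonnegative. Taking $z=1$ shows that their sum is $r-2^\rho$. Both rows of $W$ sum to $1$, so \eqref{eq:W} gives $\E_Q(1+m)^r=\E_Q(1-m)^r$. Hence
\begin{equation}\label{eq:theta}
r\theta=\sum_{h\ge3,\ h\text{ odd}}a_h\,\E_Q\,m^h,\qquad\text{and so}\qquad r|\theta|\le(r-2^\rho)v .
\end{equation}
The last bound vanishes at $\rho=1$. From $e^u\ge eu$ we get $2^\rho/r\ge(e\ln2)/2>14/15$, so $|\theta|\le v/15$. From $2^\rho\ge1+\rho\ln2$ we get $r|\theta|\le\rho v/3$. Therefore
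\[
\frac r2\ln\frac1{1-\theta^2}\le\frac{r\theta^2}{2(1-\theta^2)}\le\frac12\cdot\frac{\rho v}3\cdot\frac v{15}\cdot\frac{225}{224}\le\frac{\rho v^2}{80}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:div}
Let $\bX$ have any distribution supported on a coset of $C$, and let $\bY$ be the output of $V^n$. With $\lambda=v/3$,
\[
D(P_\bY\|Q^n)\ge\frac35N(\lambda)\ge\frac{\sigma(\lambda)v^2n}{60}.
\]
\end{lemma}
\begin{proof}
We first prove the single-letter inequality
\begin{equation}\label{eq:single}
D(\pi_uV\|Q)\ge\lambda\,D(\pi_u\|\pi_\theta)\qquad\text{for all }u\in[-1,1],
\end{equation}
where $\pi_uV$ is the output law under $\pi_u$. We have $\pi_uV=(1+z)Q$ with $z=(u-\theta)(m-\theta)/(1-\theta^2)$. Here $\E_Qz=0$, and $-1\le z\le8/7$ because $|\theta|\le1/15$. The elementary inequality $(1+z)\ln(1+z)-z\ge z^2/(2+2z/3)$, valid for $z\ge-1$, yields
\[
D(\pi_uV\|Q)\ge\frac{21}{58}\,\E_Qz^2=\frac{21}{58}\cdot\frac{v-\theta^2}{1-\theta^2}\cdot\frac{(u-\theta)^2}{1-\theta^2}\ge\frac v3\cdot\frac{(u-\theta)^2}{1-\theta^2},
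\]
where we used $\theta^2\le v/225$. The last fraction is $\chi^2(\pi_u\|\pi_\theta)$, which is at least $D(\pi_u\|\pi_\theta)$. This proves \eqref{eq:single}.

Independently of $V^n$, pass $\bX$ through an erasure channel that reveals each coordinate with probability $\lambda$. Call the output $\bY'$, and let $Q'$ be the single-letter output law of this channel under $\pi_\theta$. Put
\[
\Delta_i=D\big(P_{Y_1\dots Y_iY'_{i+1}\dots Y'_n}\,\big\|\,Q^i\times Q'^{\,n-i}\big),\qquad0\le i\le n .
\]
Let $\pi_{u_i}$ be the conditional law of $X_i$ given $Y_1,\dots,Y_{i-1},Y'_{i+1},\dots,Y'_n$. By the chain rule and \eqref{eq:single},
\[
\Delta_i-\Delta_{i-1}=\E\big[D(\pi_{u_i}V\|Q)-\lambda D(\pi_{u_i}\|\pi_\theta)\big]\ge0 .
\]
Hence $D(P_\bY\|Q^n)=\Delta_n\ge\Delta_0=\E_S\,D(P_{\bX_S}\|\pi_\theta^S)$, where $S$ is a random set of density $\lambda$.

In the projection of the coset onto $S$, some $\nul(S)$ coordinates are determined by the others. This projection therefore has $\pi_\theta^S$-measure at most $((1+|\theta|)/2)^{\nul(S)}\le(8/15)^{\nul(S)}$. It supports $\bX_S$, so
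\[
D(P_{\bX_S}\|\pi_\theta^S)\ge\nul(S)\ln\frac{15}8\ge\frac35\nul(S).
\]
This gives the first inequality of the lemma. The second follows from \eqref{eq:sigma}.
\end{proof}

\subsection{The Converse Bound}

Zero columns and heavily repeated columns can be removed without loss.

\begin{lemma}\label{lem:reduce}
Let $R>0$ and $K\ge2/R$, and let $\cX$ be a coset of a linear code of length $n$ and rate at least $R$. There is a coset $\cX'$ of a $K$-reduced code of rate at least $R$ and length $n'$, with $nR/2\le n'\le n$, such that $P_e(\cX')\le P_e(\cX)$.
\end{lemma}
\begin{proof}
Deleting a constant coordinate does not change $P_e$. If a nonzero vector occurs more than $K$ times as a column, split the coset into two halves according to one of these coordinates. Removing competitors cannot create errors, so one half has error probability no larger than that of the whole. Keep this half and delete the coordinates that have become constant. Repeat as long as possible.

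Each halving deletes more than $K$ coordinates. The final size $M'$ thus satisfies $\ln M'\ge nR-(n-n')R/2$. This is at least $n'R$. It is also at least $nR/2$, and $n'\ge\ln M'$.
\end{proof}

The following theorem is the main result of the paper.

\begin{theorem}\label{thm:main}
Let $W$ be a binary-input discrete memoryless channel with $0<Z<1$. There is a constant $c$, depending only on $W$, such that if $R\ge\Rcr+c/\sqrt n$, then every coset $\cX$ of a binary linear code of length $n$ and rate at least $R$ satisfies
\begin{equation}\label{eq:main}
P_e(\cX)\ge\exp\big(-nE_r(R)-c\sqrt n\big).
\end{equation}
Consequently, for fixed $R$ with $\Rcr<R<I(W)$, the minimum of $P_e$ over linear codes of length $n$ and rate at least $R$, and the minimum over all their cosets, are both $\exp(-nE_r(R)+O(\sqrt n))$.
\end{theorem}
\begin{proof}
The last statement follows from \eqref{eq:main} and Lemma~\ref{lem:ach}. Let $\lambda_0>0$ be the minimum of $v/3$ over $\rho\in[0,1]$, and fix an integer $K\ge\max\{32/\lambda_0^2,\,2/\Rcr\}$. Lemma~\ref{lem:reduce} does not increase $n$, and it decreases $n$ by at most a factor depending on $W$. Since $E_r\ge0$, it suffices to prove \eqref{eq:main} for $K$-reduced codes and then enlarge $c$. All implied constants below depend only on $W$. In particular they are uniform in $\rho$.

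\emph{Step 1: comparing the gain and the loss.}
For $\rho\in[0,1]$ put $\lambda=v/3$, $\sigma=\sigma(\lambda)$ and $\beta=(1-\sigma)\theta$. Define
\begin{align*}
\Gamma(\rho)&=(1-\sigma)f(\theta)+D(V\|W|\pi_\beta),\\
J(\rho)&=(1-\sigma)f(\theta)+D(V\|Q|\pi_\beta)-\sigma v^2/60 ,
\end{align*}
where the conditional divergences are averaged over an input of law $\pi_\beta$. Both functions are continuous in $\rho$. Since $\pi_\beta=(1-\sigma)\pi_\theta+\sigma\pi_0$, the mean of $\ln(1+s\theta)$ under $\pi_\beta$ is $(1-\sigma)f(\theta)+\frac\sigma2\ln(1-\theta^2)$. Averaging \eqref{eq:identity} and applying Lemma~\ref{lem:bias}, we obtain
\begin{equation}\label{eq:balance}
\Gamma(\rho)+\rho J(\rho)=E_0(\rho)+\sigma\Big(\frac r2\ln\frac1{1-\theta^2}-\frac{\rho v^2}{60}\Big)\le E_0(\rho)-\frac{\rho\sigma v^2}{240}.
\end{equation}

\emph{Step 2: choosing $\rho$.}
Let $\delta=c_0/\sqrt n$, where the constant $c_0$ is fixed in Step 3, and take $c\ge c_0$. At $\rho=1$ we have $\theta=0$ and $D(V\|Q|\pi_0)=\E_Qf(m)$. So \eqref{eq:deriv} gives $J(1)\le\Rcr\le R-\delta$. From now on, let $\rho$ be the least point of $[0,1]$ with $J(\rho)\le R-\delta$. By continuity, either $\rho=0$ or $J(\rho)=R-\delta$. In both cases \eqref{eq:balance} gives
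\begin{equation}\label{eq:Gamma}
\Gamma(\rho)\le E_0(\rho)-\rho R-\frac{\rho\sigma v^2}{240}+\delta\le E_r(R)+\delta .
\end{equation}

\emph{Step 3: the decoder fails on the test channel.}
Our $\lambda$ satisfies \eqref{eq:param}, and $|\theta|\le\lambda/5$ by Lemma~\ref{lem:bias}. Let $\cB\subseteq\cX$ be the set given by Theorem~\ref{thm:tails}. Every $\bx\in\cB$ has $s(\bx)=\beta n+O(\sqrt n)$, and hence
\begin{align}
D\big(V^n(\cdot|\bx)\,\|\,Q^n\big)&=nD(V\|Q|\pi_\beta)+O(\sqrt n),\label{eq:DQ}\\
D\big(V^n(\cdot|\bx)\,\|\,W^n(\cdot|\bx)\big)&=nD(V\|W|\pi_\beta)+O(\sqrt n).\label{eq:DW}
\end{align}
Let $\mathcal D_\bx$ be the decoding regions of $\cX$ for $W$, and put $\cB'=\{\bx\in\cB:V^n(\mathcal D_\bx|\bx)\ge1/2\}$. We claim that $|\cB'|\le|\cB|/2$.

We may assume that $\cB'$ is nonempty. Let $\bX$ be uniform on $\cB'$ and let $\bY$ be the output of $V^n$. We have $I(\bX;\bY)=\E\,D(V^n(\cdot|\bX)\|Q^n)-D(P_\bY\|Q^n)$. Lemma~\ref{lem:fano}, Lemma~\ref{lem:div} and \eqref{eq:DQ} therefore give
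\[
\ln|\cB'|\le nD(V\|Q|\pi_\beta)-\frac{\sigma v^2n}{60}+O(\sqrt n).
\]
On the other hand, $\ln|\cB|\ge nR-(1-\sigma)nf(\theta)-O(\sqrt n)$ by \eqref{eq:B}. Subtracting,
\[
\ln\frac{|\cB|}{|\cB'|}\ge n\big(R-J(\rho)\big)-O(\sqrt n)\ge c_0\sqrt n-O(\sqrt n).
\]
The implied constant does not depend on $c_0$. Taking $c_0$ large enough proves the claim.

\emph{Step 4: returning to $W$.}
Let $\bx\in\cB\setminus\cB'$. Under $V^n(\cdot|\bx)$, the variable $\ln(V^n(\bY|\bx)/W^n(\bY|\bx))$ is a sum of $n$ independent, uniformly bounded terms, and its mean is \eqref{eq:DW}. By Chebyshev's inequality it is at most $nD(V\|W|\pi_\beta)+O(\sqrt n)$ with probability at least $3/4$. The event $\bY\notin\mathcal D_\bx$ has probability more than $1/2$, so the two events hold together with probability at least $1/4$. It follows that
\[
1-W^n(\mathcal D_\bx|\bx)\ge\tfrac14\exp\big(-nD(V\|W|\pi_\beta)-O(\sqrt n)\big).
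\]
Summing over the at least $|\cB|/2$ such words and using \eqref{eq:B}, we get
\begin{equation}\label{eq:final}
P_e(\cX)\ge\exp\big(-n\Gamma(\rho)-O(\sqrt n)\big).
\end{equation}
Together with \eqref{eq:Gamma}, this proves \eqref{eq:main}.
\end{proof}

The negative term in \eqref{eq:balance} yields more. Near the diagonal, an optimal coset of a projective code must have an AHB distribution as wide, in exponent, as that of the whole space.

\begin{corollary}\label{cor:stab}
Let $W$ and $\lambda_0$ be as in Theorem~\ref{thm:main} and its proof, and let $\Rcr<R<I(W)$. Consider a sequence of cosets of projective codes of length $n\to\infty$ and rate at least $R$, with $P_e\le\exp(-nE_r(R)+o(n))$. Then $N(\lambda_0)=o(n)$. Moreover, for each fixed $\eta$ with $|\eta|\le\lambda_0/5$, a fraction at least $\exp(-2nf(\eta)-o(n))$ of the ordered pairs of codewords has $d_{10}-d_{01}=\eta n+o(n)$.
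\end{corollary}
\begin{proof}
Projective codes are $K$-reduced, so Steps 1--4 apply to them directly. By \eqref{eq:final}, $\Gamma(\rho)\ge E_r(R)-o(1)$. Since $E_r(R)>0$ and $E_0(0)=0$, the first inequality in \eqref{eq:Gamma} shows that $\rho$ stays away from $0$ and that $\rho\sigma v^2\to0$. Thus $\sigma\to0$, and $N(\lambda_0)\le N(v/3)=o(n)$. Now apply \eqref{eq:AHBtail} with $\lambda=\lambda_0$ and $\theta=\eta$.
\end{proof}

\section{Comparison with Constant-Weight and Quaternary Codes}\label{sec:5}

We now show that Theorem~\ref{thm:main} uses both the linearity of the code and the binary alphabet. Constant-composition codes are known to do at least as well as independent inputs with the same distribution, and sometimes better (see \cite{SMG}). We verify that on the BAC the improvement is strict throughout our range.

\begin{proposition}\label{prop:gap}
On the BAC with $0<p<q<1/2$, and for $\Rcr<R<I(W)$, codes of constant weight $\lfloor n/2\rfloor$ attain an error exponent strictly larger than $E_r(R)$.
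\end{proposition}
\begin{proof}
By \cite[Theorem 10.2]{CK}, such codes attain the exponent
\[
E_{\rm cw}(R)=\min_{V'}\big\{D(V'\|W|\pi_0)+\max\{0,I(\pi_0,V')-R\}\big\},
\]
where $V'$ ranges over all channels with the alphabets of $W$. Let $\rho$ attain the maximum in $E_r(R)$. Then $0<\rho<1$, because $E_0'(1)<R<E_0'(0)$.

We first check that $\theta\ne0$. Since $(1-q)/p>(1-p)/q>1$, we have $-m(1)>m(0)>0$. If $\theta=0$, then $\E_Qm^h<0$ for all odd $h\ge3$. As $a_3>0$, this contradicts \eqref{eq:theta}.

Let $V'$ attain the minimum, and let $P'$ be the joint law of a uniform input $X$ and the output $Y$ of $V'$. By \eqref{eq:W},
\[
E_{\rm cw}(R)+\rho R\ge D(V'\|W|\pi_0)+\rho I(\pi_0,V')=E_0(\rho)+D(P'_Y\|Q)+r\,\E_{P'}D\big(P'_{X|Y}\,\|\,\pi_{m(Y)}\big).
\]
If both divergences on the right vanished, then $X$ would have law $\pi_\theta\ne\pi_0$. Hence $E_{\rm cw}(R)>E_0(\rho)-\rho R=E_r(R)$.
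\end{proof}

In particular, no converse that holds for all codes with balanced words can give Theorem~\ref{thm:main}. Over $\F_4$, a suitable coset does improve on the uniform random coding exponent.

\begin{exmpl}\label{ex:F4}
Given $W$ with $0<Z<1$, let $\tilde W$ be the channel with input alphabet $\F_4$ that acts as $W(\cdot|0)$ on the input $0$ and as $W(\cdot|1)$ on the three nonzero inputs. Let $\tilde E_0$, $\tilde E_r$ and $\tilde R_{\rm cr}$ be Gallager's quantities for the uniform input on $\F_4$. The number $e^{-\tilde E_0(1)}$ is the average Bhattacharyya coefficient of two independent inputs, namely $(5+3Z)/8$.

The four words of the coset $\{(a,a+1):a\in\F_4\}$ act on the channel as $01$, $10$, $11$ and $11$. Their average Bhattacharyya coefficient is
\[
\zeta=\frac{6+8Z+2Z^2}{16}=\Big(\frac{5+3Z}8\Big)^2-\frac{(1-Z)^2}{64}.
\]
Use this coset as an inner code, with a random coset of a random $\F_4$-linear code as the outer code. By the random coding bound with $\rho=1$, this gives cosets of $\F_4$-linear codes with exponent at least $-\frac12\ln\zeta-R>\tilde E_0(1)-R$. The right side equals $\tilde E_r(R)$ at $R=\tilde R_{\rm cr}$. By continuity, these cosets exceed $\tilde E_r(R)$ on an interval of rates above $\tilde R_{\rm cr}$.
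\end{exmpl}

\section{Conclusion}\label{sec:6}

We studied how the choice of a coset affects the AHB distribution and the error probability of a binary linear code. For a code with no zero coordinate and boundedly repeated coordinates, a coset can make bidistances at a small linear distance from the diagonal exponentially rarer than in the whole space only if random sets of coordinates have nullity linear in $n$. The information lost through this nullity covers the resulting gain. Hence, on every binary-input discrete memoryless channel with $0<Z<1$, the reliability function of linear codes and of their cosets equals $E_r(R)$ for $\Rcr<R<I(W)$.

Our results do not determine this function below the critical rate, nor the subexponential factor above it. It would also be interesting to know whether the behavior in Example~\ref{ex:coset} can occur when the dual distance grows linearly with the length, and what replaces $E_r$ over larger fields.

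\end{document}
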